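# Exact linear models for the pseudospectra of polynomial eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns regular polynomial eigenvalue problems

$$\Big(\sum_{i=0}^m A_i\lambda^i\Big)v=0$$

whose coefficients undergo independent complex perturbations with $\|\delta A_i\|_2\le\epsilon/w_i$. We ask whether one square pencil with a single full perturbation block, $\lambda E-A-B\Delta C$ with $\|\Delta\|_2\le\epsilon$, can have exactly the same pseudospectra for all $\epsilon>0$ at once. The answer does not depend on the matrices. Such a model exists if and only if $\omega(r)=\sum_i r^i/w_i$ has no negative zero. With unit weights this means that $m$ is even. For a quadratic problem with nonzero coefficients and relative perturbations it means that $\|A_1\|_2^2<4\|A_0\|_2\|A_2\|_2$. The same condition decides whether the backward error function is a pointwise limit of smallest singular values of square pencils of a fixed size.

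The main step is to prove that a nonzero polynomial in $|\lambda|$ with nonnegative coefficients is the spectral norm of a matrix polynomial in $\lambda$ exactly when it has no negative zero. For quadratic problems of fixed dimension we also determine how fast the smallest model grows near the threshold.

**Keywords.** Pseudospectrum, polynomial eigenvalue problem, linearization, spectral value set, sum of squares.

## 1. Introduction

The eigenvalues of a matrix polynomial are those of a linear pencil. Whether something similar holds for its pseudospectra is less clear, because they record which perturbations are allowed. Let

$$P(\lambda)=\sum_{i=0}^mA_i\lambda^i,\qquad A_i\in\mathbb C^{n\times n},\quad m\ge1. \tag{1.1}$$

Given weights $w_i\in(0,\infty]$, put

$$a_i=1/w_i,\qquad \omega(r)=\sum_{i=0}^ma_ir^i .$$

The pseudospectrum $\Lambda_\epsilon$ consists of the finite eigenvalues of all polynomials $\sum(A_i+\delta A_i)\lambda^i$ with complex $\delta A_i$ and $\|\delta A_i\|\le\epsilon a_i$. Its description is known from [13, 17].

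PROPOSITION 1.1. *We have* $\Lambda_\epsilon=\{\lambda\in\mathbb C:\sigma_{\min}(P(\lambda))\le\epsilon\,\omega(|\lambda|)\}$.

By a *linear model of order $\nu$* we mean a regular $\nu\times\nu$ pencil $L(\lambda)=\lambda E-A$ together with constant matrices $B$ and $C$. Its transfer function is $G=CL^{-1}B$. Its spectral value sets are [1, 9]

$$\bigcup_{\|\Delta\|\le\epsilon}\{\lambda:\det(L(\lambda)-B\Delta C)=0\}=\{\lambda:\det L(\lambda)=0\}\cup\{\lambda:\|G(\lambda)\|\ge1/\epsilon\}. \tag{1.2}$$

We call the model *exact* if (1.2) equals $\Lambda_\epsilon$ for every $\epsilon>0$. An exact model reproduces, among other things, the pseudospectral abscissa for every $\epsilon$ and the distance to instability.

Michiels and Guglielmi [14] motivate their iteration for the pseudospectral abscissa by two obstacles: linearizing destroys the perturbation structure, and the factor $\omega(|\lambda|)$ blocks a direct use of level set methods. This raises the question of whether the obstacles come from the usual linearizations or from the problem itself. We show that both cases occur. An exact model exists if and only if $\omega$ has no negative zero (Theorem 4.2). The theorem covers all degrees and all weights, including infinite ones. The models we construct linearize several copies of $P$, so they do not preserve multiplicities.

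Earlier results are of two kinds. First, exact transfer function descriptions are available when the perturbation is a single block from the outset, as with a bound on $\|[\delta A_0\ \cdots\ \delta A_m]\|$; see [5, 17]. The weight is then the Euclidean norm of a polynomial vector. Mehrmann and Mengi [12] adopt this measure for their criss-cross algorithm, and compare the resulting pseudospectra with those of a linearization. Second, for independent perturbations, the condition numbers and backward errors of $P$ and of its linearizations have been related by inequalities [7, 8]. The algorithms of [11, 14] for this measure work with the nonlinear problem. To our knowledge, no exact description of the whole family $\{\Lambda_\epsilon\}$ has been given when $\omega$ contains both even and odd powers.

The question reduces to deciding when $\omega(|\lambda|)$ is the norm of a matrix polynomial. The closest result we know is that the complex space $\ell^1_2$ has no isometric embedding into a matrix algebra [6, Theorem 6.5]. This is the negative answer for $\omega(r)=1+r$.

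Section 2 gives an example and fixes the assumptions. Section 3 constructs matrix polynomials with prescribed norm, and Section 4 proves the characterization. The order of exact models is studied in Section 5. Applications, including the delay eigenvalue problem, follow in Section 6, and Section 7 concludes.

**Notation.**

| | |
|---|---|
| $\mathrm i$ | imaginary unit |
| $\Vert\cdot\Vert$ | Euclidean or spectral norm |
| $\sigma_j,\ \sigma_{\min}$ | $j$th largest and smallest singular value |
| $X^T,\ X^*,\ \overline X$ | transpose, conjugate transpose, conjugate |
| $X\preceq Y$ | $Y-X$ is positive semidefinite |
| $J$ | matrix with ones on the antidiagonal and zeros elsewhere |

## 2. Examples and assumptions

The following is assumed throughout.

ASSUMPTION 2.1. *The polynomial $\det P$ is not identically zero, and at least one weight is finite.*

Comparing Proposition 1.1 with (1.2), we see that in an exact model $L$ and $P$ have the same finite eigenvalues, and that away from them

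$$\|G(\lambda)\|\,\sigma_{\min}(P(\lambda))=\omega(|\lambda|). \tag{2.1}$$

This suggests taking $G=M\otimes P^{-1}$, where $M$ is a matrix polynomial with $\|M(\lambda)\|=\omega(|\lambda|)$. Odd powers of $|\lambda|$ do not rule out such an $M$, as we now illustrate. We use the implication

$$J\,\overline{K^*K}\,J=K^*K\quad\Longrightarrow\quad\|KJK^T\|=\|K\|^2. \tag{2.2}$$

It holds because $(KJK^T)(KJK^T)^*$ and $K^*K\,J\,\overline{K^*K}\,J$ have the same nonzero eigenvalues.

EXAMPLE 1. Let $m=2p$ and let all weights equal one. Let $K$ have the two columns $(1,\lambda,\dots,\lambda^p,0)^T$ and $(0,1,\lambda,\dots,\lambda^p)^T$. With $r=|\lambda|$, both diagonal entries of $K^*K$ equal $1+r^2+\dots+r^m$. The off-diagonal entries have modulus $r+r^3+\dots+r^{m-1}$. By (2.2), $M=KJK^T$ has norm $\omega(r)$. For $m=2$ this reads

$$\left\|\begin{bmatrix}0&1&\lambda\\1&2\lambda&\lambda^2\\\lambda&\lambda^2&0\end{bmatrix}\right\|=1+|\lambda|+|\lambda|^2,\qquad\lambda\in\mathbb C.\qquad\diamond$$

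## 3. Matrix polynomials with prescribed norm

We shall write $\omega^2$ as an eigenvalue of a sum of squares and spread the Gram matrix of that sum along a long banded matrix. The tools are collected in §3.1 and combined in §3.2.

### 3.1. Auxiliary results

Fix $d\ge1$ and put $\ell=d(d+1)/2$. For a large integer $N$ define

$$\pi(z)=(1+z)^N(1+z+\dots+z^\ell)\prod_{j=1}^d(1+z^j)=\sum_{i=0}^{k-1}\pi_iz^i,\qquad k=N+2\ell+1.$$

The use of a high power of $1+z$ to obtain positivity is borrowed from Pólya's theorem [15]. For $1\le j\le d$, let $b_i^{(j)}$ be the coefficients of $\pi(z)/(1+z^j)$, extended by zero. Then

$$\pi_i=b_i^{(j)}+b_{i-j}^{(j)}. \tag{3.1}$$

Let $c$ denote any of the sequences $\pi,b^{(1)},\dots,b^{(d)}$. We need two properties.

First, $c$ is unimodal, and positive from index zero up to its degree. Indeed, multiplying a polynomial of degree at most $\ell$ by $1+\dots+z^\ell$ produces its partial sums followed by its tail sums. Multiplication by $1+z$ then preserves unimodality.

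Second, let $N\to\infty$ and $i/N\to\xi\in[0,1]$ with $c_i>0$. For fixed $j\ge1$,

$$\begin{aligned}&c_{i\pm j}/c_i\to q^{\pm j},\quad q=(1-\xi)/\xi,&&\text{if }0<\xi<1,\\ &c_{i+j}/c_i\to\infty&&\text{if }\xi=0,\\ &c_{i-j}/c_i\to\infty&&\text{if }\xi=1.\end{aligned} \tag{3.2}$$

These limits hold for binomial coefficients, and $c_i$ is a fixed nonnegative combination of finitely many shifts $\binom N{i-l}$.

For indices between $0$ and $k-1$, set

$$\kappa_{ii}=1,\qquad\kappa_{i,i+j}=\kappa_{i+j,i}=\frac{2b_i^{(j)}}{\sqrt{\pi_i\pi_{i+j}}},\quad1\le j\le d.$$

Let $H_j$ be the symmetric $k\times k$ matrix with diagonal entries $2$, entries $-\kappa_{i,i+j}$ on the two $j$th off-diagonals, and zeros elsewhere. For $v\in\mathbb R^k$ write $v_i=\sqrt{\pi_i}\,y_i$. Then (3.1) gives

$$v^TH_jv=2\sum_{i=0}^{k-1-j}b_i^{(j)}(y_{i+j}-y_i)^2. \tag{3.3}$$

Hence $0\preceq H_j\preceq4I$, and all $H_j$ annihilate the same vector $x=(\sqrt{\pi_i})_i$. The first lemma compares these matrices uniformly in $N$.

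LEMMA 3.1. *For all sufficiently large $N$ and all $1\le j\le d$ the following hold.*

1. *If $s$ divides $j$, then $H_j\preceq4d^2H_s$.*
2. *If $T\subseteq\{1,\dots,d\}$ contains $d$ and $\gcd T=1$, then $H_j\preceq32d^2\sum_{s\in T}H_s$.*

*Proof.* For an interval $I$ of integers let $\mathcal E_j(I)=\sum_{i,\,i+j\in I}(y_{i+j}-y_i)^2$. Let $\pi^*=\max_i\pi_i$. The sets $I_\tau=\{i:\pi_i>\tau\}$, $0<\tau<\pi^*/2$, are intervals. Since $\pi$ is symmetric and unimodal, (3.2) with $\xi=1/2$ shows that each has at least $2d$ elements when $N$ is large.

Write $b=b^{(j)}$. By (3.1) and unimodality,

$$\min(\pi_i,\pi_{i+j})=b_i+\min(b_{i-j},b_{i+j})\in[b_i,2b_i].$$

Thus $\min(\pi_i,\pi_{i+j},\pi^*/2)\in[b_i/2,2b_i]$, and (3.3) yields

$$\int_0^{\pi^*/2}\mathcal E_j(I_\tau)\,d\tau\le v^TH_jv\le4\int_0^{\pi^*/2}\mathcal E_j(I_\tau)\,d\tau .$$

It therefore suffices to compare the forms $\mathcal E_j(I)$ on an interval with at least $2d$ elements. If $s$ divides $j$, telescoping and the Cauchy–Schwarz inequality give $\mathcal E_j(I)\le(j/s)^2\mathcal E_s(I)$. This proves assertion 1.

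For assertion 2, take a window of $2d$ consecutive integers and join two of them when their distance lies in $T$. This graph is connected, as in the periodicity argument of [4]. The two members of a residue class modulo $d$ are joined, the class of $i$ is joined to that of $i+s$ for each $s\in T$, and $T$ generates $\mathbb Z/d\mathbb Z$.

Each pair $i,i+j\in I$ lies in such a window $I'\subseteq I$, so

$$(y_{i+j}-y_i)^2\le2d\sum_{s\in T}\mathcal E_s(I').$$

When we sum over $i$, each edge occurs at most $4d$ times. Hence $\mathcal E_j(I)\le8d^2\sum_{s\in T}\mathcal E_s(I)$. □

The next lemma turns a Gram matrix into a matrix polynomial whose norm depends only on $|\lambda|$.

LEMMA 3.2. *Let $\Gamma=[\Gamma_{st}]_{s,t=0}^d$ have real $2\times2$ blocks with $\Gamma_{st}=\Gamma_{ts}=\Gamma_{st}^T$. Assume that $\Gamma$ is positive definite after its zero rows and columns are deleted. For all sufficiently large $N$ there is a matrix polynomial $M$ such that $\|M(\lambda)\|^2$ is the largest eigenvalue of $Q(|\lambda|)$, where*

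$$Q(r)=I_k\otimes\sum_{s,t}\Gamma_{st}r^{s+t}-\sum_{s<t}r^{s+t}H_{t-s}\otimes\Gamma_{st}. \tag{3.4}$$

*Proof.* For $0\le l\le k-1+d$ let $S_l$ be the set of $s\in\{0,\dots,d\}$ with $0\le l-s\le k-1$. We claim that, for large $N$, all the matrices

$$\Gamma^{(l)}=[\kappa_{l-s,l-t}\Gamma_{st}]_{s,t\in S_l}$$

are positive semidefinite. Otherwise there is a sequence of counterexamples along which $N\to\infty$, $l/N\to\xi$, and $S_l=S$ is constant. By (3.1),

$$\kappa_{i,i+j}=2\Big[\big(1+b^{(j)}_{i-j}/b^{(j)}_i\big)\big(1+b^{(j)}_{i+j}/b^{(j)}_i\big)\Big]^{-1/2}.$$

By (3.2), $[\kappa_{l-s,l-t}]_{s,t\in S}$ tends to the identity if $\xi\in\{0,1\}$. Otherwise it tends to the scaled Cauchy matrix $[2q^{(s+t)/2}/(q^s+q^t)]$. In both cases the limit is positive semidefinite with unit diagonal.

Delete from $\Gamma^{(l)}$ the rows and columns that are zero in $\Gamma$. What remains converges to the entrywise product of a positive definite matrix and a positive semidefinite matrix with unit diagonal. By Schur's product theorem this limit is positive definite, a contradiction.

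We may therefore write $\kappa_{l-s,l-t}\Gamma_{st}=g_{l,s}^Tg_{l,t}$ with real matrices $g_{l,s}$ having two columns. For $0\le i\le k-1$, let block $(l,i)$ of $M(\lambda)$ be $\lambda^{l-i}g_{l,l-i}$ if $0\le l-i\le d$, and zero otherwise. Then

$$M(re^{\mathrm i\theta})=\operatorname{diag}_l(e^{\mathrm il\theta}I)\,M(r)\,\operatorname{diag}_i(e^{-\mathrm ii\theta}I),$$

so $\|M(\lambda)\|=\|M(|\lambda|)\|$. For $0\le j\le d$, block $(i,i+j)$ of $M(r)^TM(r)$ equals $\kappa_{i,i+j}\sum_{t-s=j}\Gamma_{st}r^{s+t}$, and the blocks with $j>d$ vanish. Hence $M(r)^TM(r)=Q(r)$. □

The obvious Gram matrix $aa^T$ of $\omega^2$, where $a=(a_s)_s$, has rank one. The third lemma supplies a direction in which it can be made definite. This is where the absence of negative zeros is used. The forms $y_t^2-y_0y_{2t}$ in the proof are midpoint relations of the kind used for sparse sums of squares in [16].

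LEMMA 3.3. *Let $\omega$ have nonnegative coefficients and degree $d=2p\ge2$, and be positive on $\mathbb R$. Let $T=\{s\ge1:a_s>0\}$. There are a set $S$ with $T\cup\{0,p\}\subseteq S\subseteq\{0,\dots,d\}$ and a real symmetric matrix $Z=[z_{st}]$, supported on $S\times S$, with the following properties.*

1. *$\sum_{s,t}z_{st}r^{s+t}=0$ for all $r$.*
2. *There are $c_1,c_2>0$ such that $c_1(a^Ty)^2+y^TZy\ge c_2\|y\|^2$ for all real $y$ supported on $S$.*
3. *If $z_{st}\ne0$, $s<t$ and $s+t<d$, then $s=0$ and $t$ is a multiple of an element of $T$.*

*Proof.* For small $\mu>0$ the polynomial $\omega(r)-\mu\sum_{s=0}^pr^{2s}$ is nonnegative on $\mathbb R$, and hence a sum of squares. So $\omega(r)=h(1,r,\dots,r^p)$ for a positive definite quadratic form $h$.

Let $U$ consist of the integers $0<t<p$ that are multiples of an element of $T$. Put $S=\{0\}\cup U\cup\{p,\dots,d\}$, and consider the forms

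$$\phi(y)=h(y_p,\dots,y_d)-y_d\,a^Ty,\qquad\phi_t(y)=y_t^2-y_0y_{2t},\quad t\in U.$$

They involve only indices in $S$. The matrix of any linear combination of them has properties 1 and 3.

For property 2 we use Finsler's lemma: if a form $f$ is positive semidefinite and a form $g$ is positive definite on the null space of $f$, then $cf+g$ is positive definite for large $c$. Let $V_t$ be the space of vectors supported on $S\cap[0,t]$ with $a^Ty=0$. Since $a_0>0$, we have $V_0=\{0\}$.

For $t\in U$, the form $\phi_t$ equals $y_t^2$ on $V_t$, so it is semidefinite there with null space $V_{t-1}$. For the other $0<t<p$ we have $V_t=V_{t-1}$. By induction, some combination of the $\phi_t$ is positive definite on $V_{p-1}$.

On $V_d$ the form $\phi$ is positive semidefinite with null space $V_{p-1}$. Adding a large multiple of $\phi$ gives a form $y^TZy$ that is positive definite on $V_d$. One more application of the lemma, with $f=(a^Ty)^2$, gives property 2. □

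### 3.2. Construction

THEOREM 3.4. *Let $\omega\ne0$ be a polynomial with nonnegative coefficients and no negative zero. Then there is a matrix polynomial $M$ with $\|M(\lambda)\|=\omega(|\lambda|)$ for all $\lambda\in\mathbb C$.*

*Proof.* We begin with some reductions. A factor $r^j$ of $\omega$ corresponds to a factor $\lambda^j$ of $M$, and constants are trivial. So let $a_0>0$ and let $T=\{s\ge1:a_s>0\}$ be nonempty. Put $g=\gcd T$. If $g$ is even, take $M=hh^T$ with the column $h=(\sqrt{a_s}\lambda^{s/2})_{s\in T\cup\{0\}}$. If $g$ is odd, then $\omega(r)=\tilde\omega(r^g)$, where $\tilde\omega$ has no negative zero, and we can substitute $\lambda^g$ in a solution for $\tilde\omega$. We may thus assume $g=1$. As $\omega$ is positive on $\mathbb R$, its degree is even, say $d=2p$.

*The Gram matrix.* Lemma 3.3 applied to $\omega$ gives $(S^1,Z^1)$. Applying it to $r^d\omega(1/r)$ and reflecting indices by $s\mapsto d-s$ gives $(S^2,Z^2)$. Both sets contain $T\cup\{0,p\}$. The first matrix is suited to small $r$ and the second to large $r$. We couple them through

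$$\eta(r)=\begin{bmatrix}r^p\\-1\end{bmatrix},\qquad\eta(r)\eta(r)^T=\sum_sY_sr^s.$$

The only nonzero coefficients are $Y_0=\operatorname{diag}(0,1)$, $Y_p=-J$ and $Y_d=\operatorname{diag}(1,0)$. For $0<\delta<1$ define

$$\Gamma_{st}=a_sa_tI_2-\delta^2(a_sY_t+a_tY_s)+\delta^3\operatorname{diag}(z^1_{st},z^2_{st}). \tag{3.5}$$

Row $\alpha\in\{1,2\}$ of block row $s$ vanishes unless $s\in S^\alpha$. Let $y=(y_s)$, $y_s\in\mathbb R^2$, be supported on the remaining rows, and put $f=\sum a_sy_s$. Property 2 of Lemma 3.3, with constants valid for both matrices, gives

$$y^T\Gamma y\ge\big(\tfrac12-c_1\delta^3\big)\|f\|^2+c_2\delta^3\|y\|^2-2\delta^4\Big\|\sum_sY_sy_s\Big\|^2 .$$

So $\Gamma$ satisfies the hypothesis of Lemma 3.2 for small $\delta$.

By property 1, $\sum\Gamma_{st}r^{s+t}=\omega^2I_2-2\delta^2\omega\,\eta\eta^T$. Therefore

$$\omega(r)^2I-Q(r)=2\delta^2\omega(r)\,I_k\otimes\eta\eta^T+\sum_{s<t}r^{s+t}H_{t-s}\otimes\Gamma_{st}. \tag{3.6}$$

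This matrix annihilates $x\otimes(1,r^p)^T$, so $\omega(r)^2$ is an eigenvalue of $Q(r)$. It remains to show that (3.6) is positive semidefinite for small $\delta$, uniformly in $r\ge0$ and in all $N$ for which Lemma 3.1 holds.

*The case $r\le1$.* We write $\lesssim$ for an inequality with a constant independent of $r$, $N$, $\delta$ and the vectors involved. For $v\in\mathbb R^k$ put

$$\mathcal H(v)=\sum_{j=1}^dv^TH_jv,\qquad\mathcal D(v)=\sum_{s<t}a_sa_tr^{s+t}\,v^TH_{t-s}v\ \ge\ a_0\sum_{s\in T}a_sr^s\,v^TH_sv .$$

Lemma 3.1 gives

$$r^d\mathcal H(v)\lesssim\mathcal D(v),\qquad r^tv^TH_tv\lesssim\mathcal D(v), \tag{3.7}$$

where the second estimate holds whenever $t\le d$ is a positive multiple of an element of $T$.

Evaluate the quadratic form of (3.6) at $v_1\otimes(1,0)^T+v_2\otimes(0,1)^T$, and let $u=v_2-r^pv_1$. The first term of (3.6) and the terms $a_sa_tI_2$ of (3.5) together contribute at least

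$$\mathcal M=2\delta^2a_0\|u\|^2+\mathcal D(v_1)+\mathcal D(v_2).$$

From $H_j\preceq4I$ and (3.7) we also have

$$\mathcal H(v_2)\le8d\|u\|^2+2r^d\mathcal H(v_1)\lesssim\delta^{-2}\mathcal M. \tag{3.8}$$

The moduli of the other contributions are bounded as follows.

- The terms with $Y_0$ give $\delta^2\sum_{s\in T}a_sr^sv_2^TH_sv_2\lesssim\delta^2\mathcal M$.
- The terms with $Y_d$ are $\lesssim\delta^2r^d\mathcal H(v_1)\lesssim\delta^2\mathcal M$.
- The terms with $Y_p$ are $\lesssim\delta^2\big(r^d\mathcal H(v_1)\big)^{1/2}\mathcal H(v_2)^{1/2}\lesssim\delta\mathcal M$, by the Cauchy–Schwarz inequality, (3.7) and (3.8).
- The terms with $Z^1$ are $\lesssim\delta^3\mathcal M$. Here the first estimate in (3.7) applies if $s+t\ge d$. Otherwise the second applies, by property 3 of Lemma 3.3.
- The terms with $Z^2$ are $\lesssim\delta^3\mathcal H(v_2)\lesssim\delta\mathcal M$.

For small $\delta$ their sum is at most $\mathcal M$, as required.

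*The case $r\ge1$.* Divide (3.6) by $r^{2d}$, reflect the indices $s,t$, and interchange the two coordinates of $\mathbb R^2$. Since $JY_{d-s}J=Y_s$, the result is the matrix (3.6) for the reversed polynomial, evaluated at $1/r$, with the roles of $Z^1$ and $Z^2$ exchanged. The exponents of the reversed polynomial also have greatest common divisor one, so the previous case applies.

We now fix $\delta$ small enough, and then $N$ large enough for Lemmas 3.1 and 3.2. The largest eigenvalue of $Q(r)$ is $\omega(r)^2$ for all $r\ge0$, and Lemma 3.2 supplies $M$. □

## 4. Existence of exact models

### 4.1. An obstruction

Along a line through the origin, the analytic continuation of $|\lambda|$ is $-|\lambda|$. A matrix function with singular value $\omega(|\lambda|)$ must therefore also have the singular value $|\omega(-|\lambda|)|$. We state this for entire functions, in view of §6.2.

LEMMA 4.1. *Let $f_1,\dots,f_l$ be entire functions, none identically zero, and let $\mu_i\ge0$ be the order of vanishing of $f_i$ at $0$. Put*

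$$W=\sum_i|f_i|,\qquad W_-=\sum_i(-1)^{\mu_i}|f_i|.$$

*Let $R$ be a meromorphic matrix function on $\mathbb C$. Assume that $W(\lambda)$ is a singular value of $R(\lambda)$ for all $\lambda$ in an open set $\Omega$. Consider the angles $\theta$ for which the ray $\{re^{\mathrm i\theta}:r>0\}$ meets $\Omega$. For all but countably many of them, $|W_-(\lambda)|$ is a nonzero singular value of $R(\lambda)$ at every point $\lambda=-re^{\mathrm i\theta}$, $r>0$.*

*Proof.* The poles of $R$, the points where its rank drops, and the zeros of the $f_i$ form a countable set. Take $\theta$ such that the line $\lambda=\tau e^{\mathrm i\theta}$, $\tau\in\mathbb R$, meets this set at most at the origin.

For a large integer $j$, the Hermitian matrix $\tau^{2j}R(\lambda)^*R(\lambda)$ is real analytic in $\tau\in\mathbb R$, and its rank is constant for $\tau\ne0$. By Rellich's theorem [10, §II.6], its eigenvalues can be labelled so that they are real analytic on $\mathbb R$. Since the rank is constant, each of them either vanishes identically or has no zero with $\tau\ne0$.

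The function

$$\widehat W(\tau)=\sum_i\tau^{\mu_i}\,\big|f_i(\tau e^{\mathrm i\theta})/\tau^{\mu_i}\big|$$

is also real analytic on $\mathbb R$. It equals $W(\lambda)>0$ for $\tau>0$ and $W_-(\lambda)$ for $\tau<0$. By hypothesis, one of the eigenvalue functions agrees with $\tau^{2j}\widehat W(\tau)^2$ at uncountably many points, and hence everywhere. Evaluating at $\tau<0$ proves the lemma. □

### 4.2. Characterization

Together with Theorem 3.4, this yields the main result.

THEOREM 4.2. *Under Assumption 2.1 the following statements are equivalent.*

(i) *The polynomial $\omega$ has no zero in $(-\infty,0)$.*

(ii) *There is a matrix polynomial $M$ with $\|M(\lambda)\|=\omega(|\lambda|)$ on $\mathbb C$.*

(iii) *There is an exact linear model.*

(iv) *There are square pencils $L_1,L_2,\dots$, all of the same size, such that*

$$\lim_{j\to\infty}\sigma_{\min}(L_j(\lambda))=\frac{\sigma_{\min}(P(\lambda))}{\omega(|\lambda|)}\qquad\text{for all }\lambda\ne0 .$$

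*Proof.* Theorem 3.4 shows that (i) implies (ii).

Assume (ii). The growth of $M$ forces $M=\sum_{i=0}^mM_i\lambda^i$. Let $M$ have $k$ columns, put $\mathcal A_i=I_k\otimes A_i$, and define

$$L(\lambda)=\begin{bmatrix}\mathcal A_0&\mathcal A_1&\cdots&\mathcal A_m\\\lambda I&-I&&\\&\ddots&\ddots&\\&&\lambda I&-I\end{bmatrix},\quad B=\begin{bmatrix}I\\0\\\vdots\\0\end{bmatrix},\quad C=[M_0\otimes I_n\ \cdots\ M_m\otimes I_n]. \tag{4.1}$$

Elimination by means of the last $m$ block rows shows that $L$ and $P$ have the same finite eigenvalues, and that $G=M\otimes P^{-1}$. Proposition 1.1 and (1.2) give (iii).

Assume (iii). For $t>0$ let

$$L^{(t)}=(BB^*+t^2I)^{-1/2}\,L\,(C^*C+t^2I)^{-1/2}.$$

The inverse of $L^{(t)}$ has the same norm as $\begin{bmatrix}C\\tI\end{bmatrix}L^{-1}[B\ \ tI]$. Away from the eigenvalues we thus have

$$\|G\|\le\|(L^{(t)})^{-1}\|\le\|G\|+t\,(\|B\|+\|C\|+t)\,\|L^{-1}\|. \tag{4.2}$$

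Letting $t\to0$ and using (2.1) gives (iv) at these points. At the eigenvalues both sides of (iv) vanish.

Assume (iv). For large $j$, the pairs $(\det L_j,\operatorname{adj}L_j)$ are nonzero elements of a fixed finite-dimensional space of polynomials. Normalize them and pass to a convergent subsequence, with limit $(\rho,R_0)\ne0$. The identity $|\det L_j|=\sigma_{\min}(L_j)\|\operatorname{adj}L_j\|$ gives

$$|\rho(\lambda)|\,\omega(|\lambda|)=\sigma_{\min}(P(\lambda))\,\|R_0(\lambda)\|,\qquad\lambda\ne0 .$$

If $\rho$ vanished identically, so would $R_0$. Hence $G=R_0/\rho$ is a rational matrix satisfying (2.1) outside a finite set. Consequently $\omega(|\lambda|)$ is a singular value of $R=G\otimes P$ there. Apply Lemma 4.1 to the functions $a_i\lambda^i$ with $a_i>0$. Then $W_-(\lambda)=\omega(-|\lambda|)$, and (i) follows. □

Under mild additional assumptions, the convergence in (iv) controls all unstructured pseudospectra of the pencils at once.

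PROPOSITION 4.3. *Assume that $\omega$ has no negative zero, that $A_m$ is invertible, and that $w_0$ and $w_m$ are finite. Let $L^{(t)}$ be obtained from (4.1). For every $\gamma>0$ there is $t>0$ such that*

$$\Lambda_\epsilon\subseteq\{\lambda:\sigma_{\min}(L^{(t)}(\lambda))\le\epsilon\}\subseteq\Lambda_{(1+\gamma)\epsilon}\qquad\text{for all }\epsilon>0 .$$

*Proof.* By (4.2) it suffices to bound $\|L^{-1}\|/\|G\|$. Elimination gives $L^{-1}=R_1+R_2(I_k\otimes P^{-1})R_3$ with matrix polynomials $R_i$. On a bounded set, $\|P^{-1}\|$ is bounded away from zero and $\|G\|\ge a_0\|P^{-1}\|$. So the quotient is bounded there.

Now divide the last $m$ block rows of $L$ by $\lambda$. As $\lambda\to\infty$ the result tends to an invertible matrix, so $L^{-1}$ stays bounded. Meanwhile $\|G\|\to a_m\|A_m^{-1}\|>0$. □

REMARK 4.4. Suppose that $\omega$ has a negative zero and $P$ has a nonzero eigenvalue. Then no linear model agrees with $\Lambda_\epsilon$ even for all sufficiently small $\epsilon$. Such agreement would give (2.1) in a punctured neighborhood of that eigenvalue, which is enough for Lemma 4.1.

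Approximation by models of growing order is always possible. For $k\ge m$, the diagonal matrix with entries $\omega(e^{2\pi\mathrm ij/k}\lambda)$, $1\le j\le k$, has norm between $\cos(\pi m/(2k))\,\omega(|\lambda|)$ and $\omega(|\lambda|)$.

## 5. Behavior near the threshold

The order of an exact model must grow when zeros of $\omega$ approach a point of the negative axis. The next result quantifies this.

THEOREM 5.1. *The order $\nu$ of every exact linear model satisfies*

$$\nu\ge\frac1{nm}\,\sup_{r<0}\left|\frac{r\,\omega'(r)}{\omega(r)}\right| .$$

*Proof.* Let $\rho=(\det L)^n$ and

$$R=G\otimes P=(C\otimes P)(L\otimes I_n)^{-1}(B\otimes I_n).$$

The rank of $R$ is at most $\nu n$. For $j\le\nu n$, a $j\times j$ minor of $R$ multiplied by $\rho$ is, up to sign, the determinant of $L\otimes I_n$ bordered by $j$ constant columns, $j$ rows of degree at most $m$, and a zero block. It is thus a polynomial of degree at most $\nu n-j+jm\le\nu nm$.

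Let $\wedge^jR$ be the matrix of these minors, with $\wedge^0R=1$. The function

$$\max_j\log\big(|\zeta|^{-j}\|\rho(\lambda)\wedge^jR(\lambda)\|\big)=\log|\rho(\lambda)|+\sum_j\log^+\frac{\sigma_j(R(\lambda))}{|\zeta|} \tag{5.1}$$

is plurisubharmonic for $\zeta\ne0$, $\lambda\in\mathbb C$. Its mean $\Phi(s,t)$ over the torus $|\zeta|=e^s$, $|\lambda|=e^t$ is therefore a finite convex function on $\mathbb R^2$. For fixed $s$ it is nondecreasing in $t$, and it is at most $\nu nm\,t+O(1)$ as $t\to\infty$. So every subgradient $(\alpha,\beta)$ of $\Phi$ has $0\le\beta\le\nu nm$.

By Theorem 4.2, $\psi(t)=\log|\omega(-e^t)|$ is smooth. By (2.1) and Lemma 4.1, $e^{\psi(t)}$ is a singular value of $R$ almost everywhere on $|\lambda|=e^t$. The right side of (5.1) then shows that, for $s=\psi(t)$ and $h>0$,

$$\Phi(s+h,t)-2\Phi(s,t)+\Phi(s-h,t)\ge h .$$

Hence $\Phi$ has two subgradients at $(\psi(t),t)$ whose first components differ by at least one.

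The function $t\mapsto\Phi(\psi(t),t)$ is locally Lipschitz. Wherever it is differentiable, the subgradient inequality forces its derivative to equal $\alpha\psi'(t)+\beta$ for every subgradient $(\alpha,\beta)$. Subtracting the expressions for our two subgradients gives $|\psi'(t)|\le\nu nm$ for almost all $t$. By continuity this holds for all $t$, which is the assertion. □

For quadratic problems of fixed dimension, the bound has the correct order.

THEOREM 5.2. *Let $m=2$, $a_0a_2>0$ and $a_1=2\sqrt{a_0a_2}\cos\varphi$ with $0<\varphi<\pi/2$. The least order $\nu_{\min}$ of an exact linear model satisfies*

$$\frac1{2n\varphi}\le\nu_{\min}\le3n\big(\lceil\pi/\varphi\rceil-1\big)<\frac{3\pi n}{\varphi}.$$

*Proof.* For $r=-\sqrt{a_0/a_2}\,e^t$ we have

$$\frac{r\omega'(r)}{\omega(r)}=1+\frac{\sinh t}{\cosh t-\cos\varphi}.$$

At the positive solution of $\cosh t=1/\cos\varphi$ this equals $1+1/\sin\varphi$. Theorem 5.1 gives the lower bound.

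For the upper bound let $k=\lceil\pi/\varphi\rceil-1\ge2$. Then

$$\gamma:=\frac{a_1}{2\cos(\pi/(k+1))}\le\sqrt{a_0a_2}.$$

Let $X$ be the $k\times k$ nilpotent shift. The matrix $\begin{bmatrix}a_0I&\gamma X\\\gamma X^T&a_2I\end{bmatrix}$ is positive semidefinite, so it equals $[K_0\ K_1]^T[K_0\ K_1]$ for real $K_0,K_1$. With $K=K_0+\lambda K_1$,

$$K^*K=(a_0+a_2|\lambda|^2)I+\gamma(\lambda X+\bar\lambda X^T).$$

This tridiagonal Toeplitz matrix has largest eigenvalue $\omega(|\lambda|)$ and satisfies the hypothesis of (2.2). So $\|KJK^T\|=\omega(|\lambda|)$.

Put $\mathcal A_i=I_k\otimes A_i$ and take the following pencil of block Kronecker type [2]:

$$L=\begin{bmatrix}\mathcal A_0&\mathcal A_1&\lambda I\\0&\mathcal A_2&-I\\\lambda I&-I&0\end{bmatrix},\qquad B=\begin{bmatrix}K_0^T\\K_1^T\\0\end{bmatrix}\otimes I_n,\qquad C=[K_0J\ \ K_1J\ \ 0]\otimes I_n .$$

The system $L(x_0,x_1,x_2)=(f_0,f_1,0)$ reduces to $x_1=\lambda x_0$, $x_2=\mathcal A_2x_1-f_1$ and $(I_k\otimes P)x_0=f_0+\lambda f_1$. Hence $L$ and $P$ have the same finite eigenvalues, and $G=KJK^T\otimes P^{-1}$. This model is exact and has order $3nk$. □

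## 6. Applications

### 6.1. Polynomial eigenvalue problems

With unit weights, $\omega(r)=(r^{m+1}-1)/(r-1)$. An exact model therefore exists precisely for even $m$.

For a quadratic problem with nonzero coefficients and $w_i=1/\|A_i\|$, the condition is

$$\frac{\|A_1\|}{\sqrt{\|A_0\|\,\|A_2\|}}<2 .$$

This ratio is the usual measure of damping in the theory of scaled linearizations, where moderate values give good error bounds [3, 8]. For exact models it has a sharp threshold.

The two quadratic test problems in [14, §6.1] fall on opposite sides. The first has $n=3$ and unit weights, so $\varphi=\pi/3$ and there is an exact model of order $18$. For the problem "foundation" the leading coefficient is not perturbed, so $\omega(r)=\|A_0\|+\|A_1\|r$. It has no exact model of any order.

Suppose now that $\omega$ has no negative zero and $A_m$ is invertible. Then $M\otimes P^{-1}$ is proper. It has a standard state space realization, built on the companion matrix of $I_k\otimes P$, whose feedthrough matrix $D$ has norm $a_m\|A_m^{-1}\|$. The globally convergent criss-cross method of [1] requires $\epsilon\|D\|<1$. It therefore applies unchanged to $\Lambda_\epsilon$ for $\epsilon<w_m\sigma_{\min}(A_m)$, which is the boundedness condition of [14, Proposition 2.2].

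### 6.2. Delay eigenvalue problems

Let $F(\lambda)=\lambda I-\sum_{i=0}^lB_ie^{-\lambda\tau_i}$ with $\tau_i\ge0$. Allow perturbations of $B_i$ of norm at most $\epsilon b_i$, where the $b_i\ge0$ are not all zero. Allow perturbations of the coefficient of $\lambda$ of norm at most $\epsilon a$, where $a\ge0$. By [13], the role of $\omega(|\lambda|)$ is taken by

$$W(\lambda)=a|\lambda|+\sum_ib_i|e^{-\lambda\tau_i}|.$$

The spectrum is in general infinite, so we ask only for a meromorphic transfer function.

PROPOSITION 6.1. *There is a meromorphic matrix function $G$ on $\mathbb C$ with $\|G\|\,\sigma_{\min}(F)=W$ outside a closed discrete set if and only if $a=0$.*

*Proof.* If $a=0$, let $h$ be the column with entries $\sqrt{b_i}\,e^{-\lambda\tau_i/2}$ and take $G=hh^T\otimes F^{-1}$.

If $a>0$, then $W_-(\lambda)=\sum b_i|e^{-\lambda\tau_i}|-a|\lambda|$ has a zero on every ray from the origin into the right half plane. The existence of $G$ would contradict Lemma 4.1 for $R=G\otimes F$. □

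## 7. Concluding remarks

Independent perturbations of the coefficients of a regular matrix polynomial can be replaced by one full perturbation block, for all $\epsilon$ simultaneously, exactly when the weight polynomial has no negative zero. In that case the backward error function is also recovered, in the limit, by changes of basis in one fixed pencil. Otherwise neither is possible in any fixed dimension.

These results concern existence. The pencils $L^{(t)}$ become badly scaled as $t\to0$, and we make no claim that exact models give faster algorithms for large sparse problems. The proof of Theorem 3.4 gives no explicit bound on the size of $M$. It remains to determine the minimal order for higher degrees, and its dependence on $n$ in the quadratic case.
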